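# The Computational Price of Exact Regret in Cascading Contextual Assortment Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The known polynomial-time guarantee for cascading contextual assortment bandits compares the learner with half of the optimal click probability. We determine how much computation is needed to compete with the optimum itself, assuming the randomized Exponential Time Hypothesis. Under the standard normalization, and apart from the usual $\tilde{\mathcal O}(d\sqrt T)$ term, the best regret attainable in polynomial time is $T\exp(-\Theta(\sqrt{\log T\log\log T}))$. Regret $\tilde{\mathcal O}(d\sqrt T)$ takes time $T^{\Theta(\log T/\log\log T)}$. If the parameter norm may grow, the polynomial-time rate becomes $T/(\log T)^{3+o(1)}$. These results rest on a new scheme that finds a $(1-\epsilon)$-optimal cascade in time $2^{\tilde{\mathcal O}(\epsilon^{-1/3})}$ times a polynomial. We prove that the exponent $1/3$ is optimal.

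## 1 Introduction

Choi, Udwani and Oh [8] introduced the *cascading contextual assortment bandit*. In each round an agent arranges items into $K$ assortments of size $M$, which we call pages. A user scans the pages until a multinomial logit (MNL) choice produces a click. The model contains cascading bandits ($M=1$) and assortment bandits ($K=1$).

In both special cases, the best action is found by sorting the items. The general model adds a decision: which items share a page. Choi et al. show that this decision is weakly NP-hard and give a greedy $0.5$-approximation. Their polynomial-time guarantee therefore concerns $0.5$-regret. Under their normalization, however, every policy has nonpositive $0.5$-regret once $KM\ge3$ (Section 2.3). This leads to the following question:

*How small can the regret against the optimal cascade be, for a learner with limited running time?*

NP-hardness does not settle it. For fixed $K$, dynamic programming reaches accuracy $1/T$ in polynomial time. For large $K$, almost every user clicks, so all cascades are nearly optimal. Any obstruction must lie between these regimes. We show that there is one, and we determine its size.

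**Table 1:** Guarantees uniform in $K$ and $M$. Here $B$ bounds the parameter norm and $\kappa$ is the curvature constant of [8]. Polynomial factors in the input length are omitted.

| Algorithm | $B$ | Benchmark | Time | Regret |
|---|---|---|---|---|
| `UCB-CCA`, greedy oracle [8] | $1$ | $0.5\,$OPT | $T^{O(1)}$ | $\tilde{\mathcal O}(d\sqrt T/\kappa)$ |
| `UCB-CCA+` [8] | $1$ | OPT | exact oracle | $\tilde{\mathcal O}(d\sqrt T)$, leading term |
| `UCB-Balance` | $O(1)$ | OPT | $T^{O(\log T/\log\log T)}$ | $\tilde{\mathcal O}(d\sqrt T)$ |
| `UCB-Balance` | $O(1)$ | OPT | $T^{O(1)}$ | $\tilde{\mathcal O}(d\sqrt T)+Te^{-\Omega(\sqrt{\log T\log\log T})}$ |
| `UCB-Balance` | any | OPT | $T^{O(1)}$ | $\tilde{\mathcal O}(e^{3B/2}d\sqrt T)+T/(\log T)^{3-o(1)}$ |

Our contributions are the following.

- We give a $(1-\epsilon)$-approximation of the optimal cascade in time $2^{\tilde{\mathcal O}(\epsilon^{-1/3})}$ for arbitrary weights. The time falls to quasi-polynomial in $1/\epsilon$ for bounded weights (Theorem 4.2).
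- We prove matching lower bounds across the range of norm bounds (Theorem 5.1). The closest earlier result is the tight exponent $1/2$ for $\ell_q$-norm load balancing, due to Chen, Tao and Verschae [6].
- We obtain the last three rows of Table 1 (Corollary 4.4) and show that their computational terms are optimal (Theorem 5.2). In particular, no polynomial-time learner has regret $\mathrm{poly}(d,N)\,T^{0.99}$ with $N$ items, although both special cases admit $\tilde{\mathcal O}(d\sqrt T)$ in polynomial time.

Appendix A discusses earlier work and the ideas that we borrow.

## 2 Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and $\|x\|_V=\sqrt{x^\top Vx}$. Logarithms are natural. For an accuracy $\epsilon\le1/2$, put
$$\ell=\log(1/\epsilon),\qquad H(\ell,B)=\frac{\ell^2}{\log(1+\ell e^{-B})}.$$
Thus $H\sim\ell^2/\log\ell$ for fixed $B$, and $H=\Theta(\ell e^B)$ when $e^B\ge\ell$.

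### 2.2 Cascading Contextual Assortment Bandit Problem

There are $N\ge KM$ items. A cascade $S=(A_1,\dots,A_K)$ consists of pairwise disjoint pages of $M$ items each. Given MNL weights $w_i\ge0$, the *load* of page $k$ is $W_k=\sum_{i\in A_k}w_i$. A user who reaches this page clicks $i\in A_k$ and stops with probability $w_i/(1+W_k)$. If she clicks nothing, she moves on. The expected reward is
$$f(S,w)=1-e^{-\Phi(S)},\qquad \Phi(S)=\sum_{k=1}^K\log(1+W_k).$$
It does not depend on the order of the pages. We write $\Phi^*=\max_S\Phi(S)$.

In round $t$ the agent sees features $x_{ti}\in\mathbb R^d$, offers $S_t$, and observes the click, if any. The weights are $w_{ti}=\exp(x_{ti}^\top\theta^*)$ for an unknown $\theta^*$.

### 2.3 α-Regret and Exact Regret

The $\alpha$-regret is $\mathbb E\sum_{t\le T}[\alpha\max_Sf(S,w_t)-f(S_t,w_t)]$. We study the *exact regret* $\mathcal R(T)$, for which $\alpha=1$.

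The normalization of [8] makes every weight at least $1/e$. If $KM\ge3$, every cascade then has reward at least $1-1/(1+3/e)>1/2$, so the $0.5$-regret is never positive. The greedy oracle, which fills the pages in decreasing order of weight, can have linear exact regret. For $K=M=2$ and weights $(2,2,1,1)$ it earns $14/15$, while the optimum is $15/16$.

### 2.4 Model of Computation

Inputs are rational, and time is counted in bit operations. We let $L$ bound the length of an offline instance, or of one round's input with $B$ written in unary. A learner is told $T$. It is *polynomial-time* if its total running time is $(TL)^{O(1)}$.

By the sparsification lemma [13], the Exponential Time Hypothesis (ETH) has the following form. For some $c_0>0$, no algorithm decides 3-SAT with $\nu$ clauses in time $O(2^{c_0\nu})$. The usual linear-size reduction lets us assume that each variable occurs at most three times. *Randomized ETH* is the same statement for bounded-error algorithms.

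## 3 Algorithm: `UCB-Balance`

### 3.1 Estimation and Exposure

The learner follows `UCB-CCA`, including its optimistic exposure swap [8], but estimates $\theta^*$ from first pages only. Let $\mathcal L_t(\theta)$ be the negative log-likelihood of the choices on the first pages of rounds $1,\dots,t$.

**Algorithm 1** `UCB-Balance`

Input: $T,B,\epsilon$. Set $V_0=I$ and $\beta=16e^B\sqrt{Md\log(3BT)}$. For $t=1,\dots,T$:

1. Find $\hat\theta_{t-1}$ in the ball of radius $B$ that minimizes $\mathcal L_{t-1}$ there up to additive error $1$.
2. Set $u_{ti}=\min\{B,\;x_{ti}^\top\hat\theta_{t-1}+\beta\|x_{ti}\|_{V_{t-1}^{-1}}\}$.
3. Let $S_t$ be the output of `Balance` with weights $e^{u_{ti}}$ and accuracy $\epsilon$.
4. Let $z_t$ be the feature in $S_t$ of largest $V_{t-1}^{-1}$-norm. Move its page to the front.
5. Offer $S_t$ and set $V_t=V_{t-1}+z_tz_t^\top$.

### 3.2 The Approximation Oracle

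By monotonicity, we may keep only the $n=KM$ heaviest items $w_1\ge\dots\ge w_n$. The *round-robin cascade* $S^{\rm rr}$ puts items $k,K+k,2K+k,\dots$ on page $k$. Let $\mu$ be the load of its last, lightest page. We say that $S^{\rm rr}$ *passes the test* if $\Phi(S^{\rm rr})\ge\ell$ or $\mu\le\epsilon$.

Let $s=\lceil\epsilon^{-1/3}\rceil$ and $\tau=\epsilon^2/n$. An item is *heavy* if $w_i>1/s$, and *light* otherwise. We divide the items into classes:

- each heavy item forms its own class;
- the items with $w_i\le\tau$ form one class;
- the others are grouped by the intervals $(\tau(1+1/s)^{j-1},\tau(1+1/s)^j]$.

List each class in increasing order of weight. A cascade is *sorted* if the page index is nondecreasing along each list.

**Algorithm 2** `Balance`

Input: $w,K,M,\epsilon$. Replace $\epsilon$ by $1/\lceil64/\epsilon\rceil$, and define $\ell$ and $s$ from the new value.

1. If $S^{\rm rr}$ passes the test, return it.
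2. If $KM\le\ell\min\{K,4s\ell\}$, return an optimum found by dynamic programming over subsets.
3. If $M>\epsilon^{-15}$, merge the items into bundles (Lemma B.2). If the bundled instance passes the test, take its round-robin cascade and go to step 5.
4. If $K<4s\ell$, use dynamic programming over rounded loads. Otherwise compute the best sorted cascade.
5. Undo any bundling and return the result.

## 4 Regret Analysis of `UCB-Balance`

### 4.1 Regularity Condition

**Assumption 4.1.** We have $\|x_{ti}\|_2\le1$ and $\|\theta^*\|_2\le B$ for a known integer $B\ge1$.

**Discussion of Assumption 4.1.** The normalization of [8] is $B=1$. Larger $B$ allows small click rates. We need no separate assumption on $\kappa$.

### 4.2 Running Time and Regret Bounds

**Theorem 4.2** (Approximation scheme). *For any nonnegative weights, `Balance` returns a cascade whose reward is at least $1-\epsilon$ times the optimum, in time $\exp(O(\epsilon^{-1/3}\ell^2))L^{O(1)}$. If all weights are at least $e^{-B}$, its running time is*
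$$\exp\Big(O\big(\min\{H(\ell,B),\;\epsilon^{-1/3}\ell^2\}\big)\Big)L^{O(1)}.\tag{1}$$
*All implied constants are absolute.*

**Theorem 4.3** (Exact regret). *Under Assumption 4.1, `UCB-Balance` runs in time $T^{O(1)}$ times (1) and has*
$$\mathcal R(T)\le\epsilon T+O\big(e^{3B/2}d\sqrt T\log(3BT)\big).$$

**Corollary 4.4.** *Up to the second term of Theorem 4.3, the following are attainable.*

*(a) For fixed $B$ and any constant $C$: regret $T\exp(-C\sqrt{\log T\log\log T})$ in polynomial time.*

*(b) For fixed $B$: regret $\sqrt T$ in time $T^{O(\log T/\log\log T)}L^{O(1)}$.*

*(c) For all $B$: regret $T(\log\log T)^6/(\log T)^3$ in polynomial time.*

*Proof.* Take $\epsilon$ to be the stated regret divided by $T$, and substitute in (1). □

**Discussion of Theorems 4.2 and 4.3.** Theorem 4.2 raises the approximation ratio of [8] from $0.5$ to $1-\epsilon$. The regret bound has no dependence on $K$ or $M$, even logarithmic. The proof also bounds the oracle's time by $\epsilon^{-O(K)}L^{O(1)}$. Hence $\tilde{\mathcal O}(d\sqrt T)$ exact regret takes polynomial time for each fixed $K$.

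### 4.3 Proof Outline

If round robin fails the test, then $\Phi(S^{\rm rr})<\ell$. With weights at least $e^{-B}$, this forces $K\min\{M,\ell\}\le H(\ell,B)$, which gives the first bound in (1).

For arbitrary weights, fewer than $4s\ell$ pages can be handled in time $2^{\tilde{\mathcal O}(s)}$. With more pages, each page of an optimal cascade carries light load $O(1/s)$. Reordering the items within classes changes that load by a relative amount $1/s$. We can choose the reordering so that its first-order effect is nonnegative. The second-order loss is then $O(s^{-3})\Phi^*$, which explains the cube root. The full proofs are in Appendices B and C.

## 5 Matching Lower Bounds

**Theorem 5.1** (Time needed by any oracle). *Assume ETH.*

*(i) There is a constant $c>0$ with the following property. Let $B(\ell)\ge1$ be integer-valued and computable in time $\ell^{O(1)}$, with $B(\ell+1)\le B(\ell)+1$ and $B(\ell)=o(\ell)$. For weights in $[e^{-B(\ell)},e^{B(\ell)}]$, no algorithm computes a $(1-e^{-\ell})$-approximation for all integers $\ell\ge1$ in time $\exp(cH(\ell,B(\ell)))L^{O(1)}$.*

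*(ii) Fix $\xi,\delta>0$. For weights in $[\epsilon^\xi,1]$, no algorithm computes a $(1-\epsilon)$-approximation for all $\epsilon$ in time $\exp(\epsilon^{-\min\{\xi,1/3\}+\delta})L^{O(1)}$. This holds even when $M$ is an absolute constant.*

**Theorem 5.2** (Regret of time-bounded learners). *Assume randomized ETH.*

*(a) For every polynomial-time learner there is a constant $C$ such that, for infinitely many $T$, some instance with $d=B=1$ and $N=O(\log T)$ has*
$$\mathcal R(T)\ge T\exp(-C\sqrt{\log T\log\log T}).$$

*(b) Fix $c>0$. No learner running in time $T^{o(\log T/\log\log T)}L^{O(1)}$ has regret $(dN)^{O(1)}T^{1-c}$ on all instances with $B=1$.*

*(c) For every polynomial-time learner and infinitely many $T$, some instance with $d=1$, $M=O(1)$ and $N,e^B\le(\log T)^{1+o(1)}$ has*
$$\mathcal R(T)\ge T/(\log T)^{3+o(1)}.$$

**Discussion of Theorems 5.1 and 5.2.** Theorem 5.1 matches the exponent in (1) up to a constant when $B=o(\ell)$, and up to a factor $\epsilon^{o(1)}$ when $B=\Omega(\ell)$. The three parts of Theorem 5.2 match those of Corollary 4.4. On the hard instances the second term of Theorem 4.3 is $\tilde{\mathcal O}(\sqrt T)$, and the lower bounds hold even if $\theta^*$ is disclosed. The loss comes entirely from deciding which items share a page. The proofs are in Appendix D.

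## References

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

[2] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 1946.

[3] V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.

[4] K. Bringmann, A. Dürr, and K. Węgrzycki. Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling. arXiv:2603.12999, 2026.

[5] I. Caragiannis, D. Kurokawa, H. Moulin, A. Procaccia, N. Shah, and J. Wang. The unreasonable fairness of maximum Nash welfare. *EC*, 2016.

[6] L. Chen, L. Tao, and J. Verschae. Tight running times for minimum $\ell_q$-norm load balancing: beyond exponential dependencies on $1/\epsilon$. *SODA*, 2022. arXiv:2107.06261.

[7] H. Choi, J. Lee, and M. Oh. True impact of cascade length in contextual cascading bandits. *NeurIPS*, 2025.

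[8] H. Choi, R. Udwani, and M. Oh. Cascading contextual assortment bandits. *NeurIPS*, 2023.

[9] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 2007.

[10] J. Feldman and D. Segev. The multinomial logit model with sequential offerings: algorithmic frameworks for product recommendation displays. *Operations Research*, 2022.

[11] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[12] E. Horowitz and S. Sahni. Exact and approximate algorithms for scheduling nonidentical processors. *Journal of the ACM*, 1976.

[13] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.

[14] J. Lee and M. Oh. Improved online confidence bounds for multinomial logistic bandits. *ICML*, 2025.

[15] N. Liu, Y. Ma, and H. Topaloglu. Assortment optimization under the multinomial logit model with sequential offerings. *INFORMS Journal on Computing*, 2020.

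[16] C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *JCSS*, 1991.

[17] T. J. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.

[18] T. Zhang. From $\epsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Annals of Statistics*, 2006.

## A Further Discussion of Related Work

Work after [8] sharpens the statistical rates for $M=1$ [7] and for $K=1$ [14]. Neither case involves dividing items among pages.

For the offline problem with item revenues, Liu et al. [15] prove NP-hardness and give an approximation scheme for a fixed number of stages. Feldman and Segev [10] give a polynomial-time approximation scheme for any number of stages. We treat the click objective with the page-size constraint of [8], and determine the optimal dependence on $\epsilon$.

Chen et al. [6] obtain time $2^{\tilde{\mathcal O}(\epsilon^{-1/2})}$ for $\ell_q$-norm load balancing, with a nearly matching ETH bound. We borrow two ideas from them. Sorting within size classes costs only a second-order error, and near-linear PCPs can be encoded with near-linear integers through progression-free labels. Here the sorting step must respect page sizes and combine with the saturation of the click probability. Our lower bound must also control the number of pages, so we give a complete reduction.

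Proposition D.3 follows the plan of Bringmann et al. [4], who split a formula among a constant number of bins and place unused items in one extra bin. We need a growing number of pages, each with few items.

The exchange step in Lemma B.3 is a swap version of the envy argument for Nash welfare [5]. The sum-of-squares labels go back to Behrend [2], the routing to Beneš [3], and the load dynamic program to Horowitz and Sahni [12]. The likelihood argument in Appendix C is standard [18].

## B Proof of Theorem 4.2

Here $\epsilon$ is the internal accuracy of Algorithm 2, so $1/\epsilon\ge64$ is an integer. Let $\Omega=\sum_{i\le n}w_i$. We use $W/(1+W)\le\log(1+W)$ throughout.

**Lemma B.1** (Round robin). *We have $w_K\le\mu$, $\sum_{i>K}w_i\le K\mu$, and $\Phi^*\le(1+\mu)\Phi(S^{\rm rr})$. If the test fails, then*
$$K\log(1+\mu)<\ell,\qquad K\le\epsilon^{-2},\qquad\Omega\le\epsilon^{-1},\qquad\Phi^*\ge\epsilon/2.\tag{2}$$

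*Proof.* Let $W_k$ be the round-robin loads and $\rho_k=W_k-w_k$. Item $K$ lies on the last page, so $w_K\le\mu$. Since $w_{jK+k}\le w_{jK}$, we have $\rho_k\le\mu$, which gives the second claim.

Subadditivity gives $\Phi^*\le\sum_i\log(1+w_i)\le\sum_k[\log(1+w_k)+\rho_k]$. Concavity gives $\log(1+W_k)\ge\log(1+w_k)+\rho_k/(1+W_k)$. Therefore
$$\Phi^*-\Phi(S^{\rm rr})\le\sum_k\frac{\rho_kW_k}{1+W_k}\le\mu\,\Phi(S^{\rm rr}).$$
If the test fails, then $\mu>\epsilon$, and both $K\log(1+\mu)$ and $\log(1+\Omega)$ are at most $\Phi(S^{\rm rr})<\ell$. Together with $\log(1+\epsilon)\ge\epsilon/2$, this gives (2). □

**Lemma B.2** (Bundling). *Suppose the test fails and $M>\epsilon^{-15}$. In polynomial time we can form an instance with $K$ pages of size $M'=\epsilon^{-14}$ and optimum at least $(1-8\epsilon)\Phi^*$. Any of its cascades $S'$ can be converted in polynomial time into an original cascade of value at least $(1-\epsilon)\Phi(S')$.*

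*Proof.* Underfull pages can be filled with unused items without loss. If a page has at most $1+\eta$ times the allowed number of items, keeping the heaviest ones retains a fraction $1/(1+\eta)$ of its load. By concavity, it retains at least that fraction of its value. We call this trimming.

Let $b=\lfloor M/M'\rfloor\ge1/\epsilon$, so that $M/b\le(1+\epsilon)M'$. The *head* consists of the $\epsilon^{-13}b\le\epsilon M$ heaviest items. The others form the *tail*, and by (2) each of them weighs at most $\epsilon^{12}/b$.

Head items of weight at least $\epsilon^{12}$ form singleton bundles. Merge the other head items greedily into bundles of weight below $2\epsilon^{12}$, all but one of weight at least $\epsilon^{12}$. This gives at most $\epsilon^{-13}+1\le2\epsilon M'$ head bundles. Cut the tail into bundles of $b$ consecutive items, padding the last with zeros.

The bundles are the new items. Add zeros or discard the lightest bundles so that exactly $KM'$ remain. A page of $M'$ bundles holds at most $M'b+\epsilon M\le(1+\epsilon)M$ original items, so trimming proves the conversion claim.

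To bound the new optimum, fix an optimal original cascade with loads $W_k$. Independently for each bundle, before any discarding, sample one member and send the whole bundle to that member's page. Sample proportionally to weight in the head and uniformly in the tail. Omit a bundle if it has weight zero or if a padding item is sampled.

Head bundles preserve expected loads. A tail bundle $G$ lowers the expected load of a page by at most $b(\max_Gw-\min_Gw)$, and these terms telescope to at most $\epsilon^{12}$. So the new load of page $k$ has mean at least $W_k-\epsilon^{12}$. Its variance is at most $2\epsilon^{12}\Omega\le2\epsilon^{11}$, because singletons are placed deterministically. The number of tail bundles on the page has mean at most $(1+\epsilon)M'$ and variance at most $2M'$.

By Chebyshev's inequality, except with probability $K(2\epsilon^3+2\epsilon^{12})<1$, every page has load at least $W_k-2\epsilon^4$ and at most $(1+2\epsilon)M'$ tail bundles. It then has at most $(1+4\epsilon)M'$ bundles in all. The loss in $\Phi$ is at most $2K\epsilon^4\le4\epsilon\Phi^*$. After trimming, the value is at least $(1-8\epsilon)\Phi^*$. Restricting to the $KM'$ heaviest bundles does not change the optimum. □

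**Lemma B.3** (Sorted cascades suffice). *Suppose the test fails and $K\ge4s\ell$. Then there are $O(s\log(n/\epsilon))$ classes, and some sorted cascade has value at least $(1-9\epsilon)\Phi^*$.*

*Proof.* By (2), $\log(1+\mu)<1/(4s)$, so $\mu<1/s$. The $h$ heavy items are therefore among the first $K$, and lie on distinct pages of $S^{\rm rr}$. Hence $h\log(1+1/s)<\ell$ and $h\le2s\ell\le K/2$. The bound on the number of classes follows.

Take an optimal cascade with loads $W_1\ge\dots\ge W_K$. The total light weight is at most $(K-h)/s+K\mu\le3(K-h)/s$. At least $K-h$ pages have no heavy item, so $W_K\le3/s$.

Let $a$ be the largest weight on page $k$. We claim that $W_k-a\le W_K$. Otherwise $W_k>W_K$, and since the pages have equal size, page $K$ holds a weight $a'<a$. As $0<a-a'<W_k-W_K$, swapping the two items strictly increases $\Phi$, a contradiction. Whether $a$ is heavy or light, the light load $\Lambda_k$ of page $k$ thus satisfies $\Lambda_k\le4/s$.

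Now keep the number of items that each page takes from each class, but reassign the items so that the cascade is sorted. Let $D_k$ be the change in the load of page $k$. Earlier pages receive the lighter items of each class, so
$$\sum_{k\le j}D_k\le0\ \text{ for all }j,\qquad\sum_{k\le K}D_k=0,\qquad|D_k|\le\frac{\Lambda_k}s+\frac{\epsilon^2}K.$$
Put $y_k=D_k/(1+W_k)$. The coefficients $1/(1+W_k)$ are nondecreasing, so summation by parts gives $\sum_ky_k\ge0$. Also $|y_k|\le1/2$, and hence $\log(1+y_k)\ge y_k-y_k^2$. The loss in $\Phi$ is therefore at most
$$\sum_ky_k^2\le\frac2{s^2}\cdot\frac4s\sum_k\frac{W_k}{1+W_k}+2\epsilon^4\le9\epsilon\Phi^*.\qquad\square$$

**Proof of Theorem 4.2.** A round-robin cascade that passes the test has value at least $(1-\epsilon)\min\{\ell,\Phi^*\}$ by Lemma B.1. Step 2 is exact and takes time $3^{KM}L^{O(1)}$. At step 4, (2) holds for the current instance and $n\le\epsilon^{-17}$.

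If $K<4s\ell$, round the weights down to multiples of $\epsilon^2/n$. This loses at most $\epsilon^2\le2\epsilon\Phi^*$. Process the items one at a time, recording the size and rounded load of every page. There are $(n/\epsilon)^{O(K)}=\exp(O(K\ell))$ states.

If $K\ge4s\ell$, build a sorted cascade page by page. A state records how long a prefix of each class has been used, and a transition adds exactly $M$ items. The best sorted cascade is a longest path in an acyclic graph with $(n+1)^{O(s\ell)}=\exp(O(s\ell^2))$ vertices. Values are compared exactly through the rational products $\prod_k(1+W_k)$.

By Lemmas B.2 and B.3, the output always has $\Phi\ge(1-18\epsilon)\min\{\ell,\Phi^*\}$. By concavity of $1-e^{-x}$, its reward is at least $1-19\epsilon$ times the optimum. This meets the input accuracy.

If the algorithm goes beyond step 1, its running time is $\exp(O(\min\{KM,K\ell,s\ell^2\}))L^{O(1)}$. When all weights are at least $e^{-B}$, (2) gives $K<\ell/\log(1+Me^{-B})$. The function $\min\{M,\ell\}/\log(1+Me^{-B})$ is largest at $M=\ell$, so $K\min\{M,\ell\}\le H(\ell,B)$. The initial rescaling of $\epsilon$ changes these exponents by constant factors only. □

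## C Proof of Theorem 4.3

**Lemma C.1.** *With probability at least $1-1/T$, we have $\|\hat\theta_t-\theta^*\|_{V_t}\le\beta$ for all $t<T$.*

*Proof.* Let $p_t^\theta$ be the choice distribution on the first page of round $t$, including the outside option $0$. Put $h_t(\theta)=\sum_j\big(\sqrt{p_t^\theta(j)}-\sqrt{p_t^{\theta^*}(j)}\big)^2$.

On the ball of radius $B$, all choice probabilities are at least $p_{\min}=e^{-2B}/(2M)$. For $p,p'\ge p_{\min}$ we have $|\log(p/p')|\le2|\sqrt p-\sqrt{p'}|/\sqrt{p_{\min}}$. Since $z_t^\top\theta$ is the log-odds of the exposed item against the outside option,
$$(z_t^\top(\theta-\theta^*))^2\le16Me^{2B}h_t(\theta).\tag{3}$$

The square root of the likelihood ratio in round $t$ has conditional mean $1-h_t(\theta)/2$. So for fixed $\theta$,
$$\exp\Big(\tfrac12\sum_{r\le t}h_r(\theta)-\tfrac12\big(\mathcal L_t(\theta)-\mathcal L_t(\theta^*)\big)\Big)$$
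is a supermartingale. Take a $(1/T)$-net of the ball with at most $(3BT)^d$ points. By Ville's inequality, with probability at least $1-1/T$, all net points and all $t$ satisfy
$$\sum_{r\le t}h_r(\theta)\le\mathcal L_t(\theta)-\mathcal L_t(\theta^*)+4d\log(3BT).$$
Each log-loss is $2$-Lipschitz in $\theta$. For the net point nearest to $\hat\theta_t$, the right side is thus at most $3+4d\log(3BT)\le7d\log(3BT)$. By (3),
$$\|\hat\theta_t-\theta^*\|_{V_t}^2\le224Me^{2B}d\log(3BT)+2+4B^2\le\beta^2.\qquad\square$$

**Proof of Theorem 4.3.** As a function of the log-weights, the gradient of $f(S,\cdot)$ has $\ell_1$-norm $e^{-\Phi}\sum_kW_k/(1+W_k)\le\Phi e^{-\Phi}\le1$. When all weights are at least $e^{-B}$, this norm is also at most $K(1+Me^{-B})^{-K}\le e^B/M$. It is therefore at most $\sqrt{e^B/M}$.

On the event of Lemma C.1, every item satisfies $0\le u_{ti}-x_{ti}^\top\theta^*\le2\beta\|x_{ti}\|_{V_{t-1}^{-1}}$. By monotonicity and Theorem 4.2, the regret in round $t$ is at most
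$$\epsilon+f(S_t,e^{u_t})-f(S_t,w_t)\le\epsilon+2\beta\sqrt{e^B/M}\,\|z_t\|_{V_{t-1}^{-1}}.$$
The elliptical potential lemma [1] gives $\sum_t\|z_t\|^2_{V_{t-1}^{-1}}\le2d\log(1+T)$. The Cauchy–Schwarz inequality yields the stated bound, and the failure event adds at most $1$.

Step 1 is an approximate minimization of a Lipschitz convex function over a ball, which takes polynomial time [11]. Rounding the weights $e^{u_{ti}}$ upward to rationals, with relative error $1/T$, adds at most $1$ to the regret. □

## D Proofs of Theorems 5.1 and 5.2

### D.1 From Vector Packing to Cascades

A *packing instance* consists of integers $a_1,\dots,a_{KM}\in[0,U]$ with sum $KU$. A page of $M$ items is *balanced* if its integers sum to $U$.

**Lemma D.1.** *Suppose we are given at most $K(M-1)$ vectors and $K$ targets in $\mathbb Z_{\ge0}^D$, and the vectors have the same total as the targets. Let $C_j$ bound coordinate $j$ of all of them. In polynomial time we can build a packing instance with $U\le(M+1)\prod_j(MC_j+1)$. Its items are the vectors, zero fillers, and one anchor per target. A page is balanced exactly when it has one anchor and its vectors sum to that anchor's target.*

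*Proof.* Let $C=(C_j)_j$. Replace a vector $y$ by $(0,y)$ and a target $t$ by the anchor $(1,C-t)$. Pad with zero vectors to $KM$ items. Encode in mixed radix with radices $M+1$ and $MC_j+1$, and let $U$ encode $(1,C)$. Adding $M$ items causes no carry. □

**Lemma D.2.** *Given a packing instance and $\sigma>0$, let $w_i=\sigma(1+a_i/U)$, $\bar W=\sigma(M+1)$ and $\bar f=1-(1+\bar W)^{-K}$. A cascade with all pages balanced has reward $\bar f$. A cascade with at least $g$ unbalanced pages has reward at most $\bar f-\gamma$, where*
$$\gamma=\frac{g\,\sigma^2}{4U^2(1+\bar W)^{K+2}}.\tag{4}$$

*Proof.* Let $y_k=(W_k-\bar W)/(1+\bar W)$, so that $\sum_ky_k=0$. A balanced page has $y_k=0$. An unbalanced page has $|y_k|\ge\sigma/(U(1+\bar W))$, and this bound is at most $1$. We have
$$1-f=(1-\bar f)\exp\sum_k\big(y_k-\log(1+y_k)\big).$$
Now use $y-\log(1+y)\ge\min\{y^2,1\}/4$ for $y>-1$, and $e^x\ge1+x$. □

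### D.2 Few Pages and Long Integers

**Proposition D.3.** *Take a 3-CNF with $\nu$ clauses and at most three occurrences per variable, and an integer $m\in[\log\nu,\nu]$. In polynomial time we can build a packing instance with*
$$K=O(\nu/m),\qquad M=O(m),\qquad\log U=O(m),$$
*in which all pages can be balanced if and only if the formula is satisfiable.*

*Proof.* Let $k=\lceil3\nu/m\rceil$. Split the variables into $k$ groups of size at most $m$, and do the same for the clauses.

*Ports and tiles.* Create a *port* for each literal occurrence, and a private port for each variable and each clause. For a port $p$, let $u(p)$ and $v(p)$ be the groups of its variable and its clause, with value $0$ if it has none. For $u,v\in[k]$, put $P_u=\{p:u(p)=u\}$ and $P'_v=\{p:v(p)=v\}$. Each of these sets has at most $4m$ ports. Number the ports within each $P_u$ by $i(p)$ and within each $P'_v$ by $j(p)$, using $0$ where undefined. Give $p$ the label
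$$\big(1,\;u(p),\;u(p)^2,\;v(p),\;v(p)^2,\;5^{i(p)},\;5^{j(p)}\big).$$

A *tile* is one of the following sets of ports, and its vector is the sum of their labels:

- a single occurrence;
- for a variable and a truth value, its private port together with the occurrences which that value makes true;
- for a clause and one of its occurrences, its private port together with its other occurrences.

Every port lies in at most four tiles. The first $2k$ targets are the label sums of the sets $P_u$ and $P'_v$.

A family of tiles meets the target of $P_u$ exactly when it partitions $P_u$. Indeed, the first three coordinates force $\sum(u(p)-u)^2=0$ over its ports. Uniqueness of base-$5$ expansions then forces each port of $P_u$ to occur once. The same holds for $P'_v$.

A partition of $P_u$ chooses a value for each variable of the group, and uses the singleton of every false occurrence of these variables. A partition of $P'_v$ uses one singleton from each clause of the group. So disjoint families of tiles can meet all $2k$ targets exactly when the formula is satisfiable.

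*Absorbing the unused tiles.* Let $t_0\ge0$ be the sum of all tile vectors minus the sum of the $2k$ targets. Choose $q=O(m)$ so that $2^q$ exceeds every coordinate of the sum of all tile vectors. Let $F=(2^q-1)(1,\dots,1)\in\mathbb Z^7$.

Add an eighth coordinate, equal to zero on the tiles and on the targets above. Create $k-1$ *purses* of $14q$ *coins* each. A purse contains the vectors $(2^be_c,1)$ for $0\le b<q$ and $c\in[7]$, and $7q$ copies of $(0,1)$. For any integer vector $0\le y\le F$, a purse splits into two halves of $7q$ coins, worth $y$ and $F-y$. Add $k$ further targets: first $(F,7q)$, then $k-2$ copies of $(F,14q)$, and last $(t_0,7q)$. The vectors and the targets now have equal totals.

No coin fits any of the first $2k$ targets, so meeting all targets implies satisfiability.

Conversely, suppose the first $2k$ targets are met. Index each clause tile by its clause group and every other tile by its variable group. Let $y_j$ be the sum of the unused tiles with index at most $j$. Give the $j$-th new target:

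- the unused tiles of index $j$;
- the half of purse $j-1$ worth $y_{j-1}$, if $j>1$;
- the half of purse $j$ worth $F-y_j$, if $j<k$.

Since $y_k=t_0$, all targets are met, each by $O(m)$ vectors. Apply Lemma D.1 with $K=3k$ and a sufficiently large $M=O(m)$. □

### D.3 Many Pages and Short Integers

We use the quasi-linear PCP theorem [9] with the bounded-occurrence reduction of [16], in the following form. A 3-CNF with $\nu$ clauses can be mapped in polynomial time to one with between $\nu$ and $\nu(\log\nu)^{O(1)}$ clauses and $O(1)$ occurrences per variable. Satisfiable formulas stay satisfiable. For unsatisfiable ones, every assignment violates a constant fraction of the new clauses.

**Proposition D.4.** *A 3-CNF with $\nu$ clauses can be mapped in polynomial time to a packing instance with $M=O(1)$ and $K,U\le\nu^{1+o(1)}$. If the formula is satisfiable, all pages can be balanced. Otherwise every cascade has $\Omega(\nu)$ unbalanced pages.*

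*Proof.* **Step 1: an orientation problem.** Apply the PCP theorem, and repeat literals in short clauses. In the manner of [17], replace each clause $\alpha_1\vee\alpha_2\vee\alpha_3$ by "exactly one" constraints on $(\bar\alpha_1,y_1,y_2)$, $(\alpha_2,y_2,y_3)$ and $(\bar\alpha_3,y_3,y_4)$, with fresh variables $y_i$. These constraints can be met exactly when the clause is true.

Build a graph with edge values $c_e$ and node demands $t_v$.

- A variable $x$ with $o_x$ occurrences gives nodes $x$ and $\bar x$, each of demand $o_x$. They are joined by an edge of value $o_x$.
- A constraint gives a node of demand $1$ joined to its three literals, and a node of demand $2$ joined to their negations. These edges have value $1$.

Total demand equals total edge value, and degrees and values are bounded by a constant $\Delta$. An orientation *satisfies* $v$ if the edges entering $v$ have total value $t_v$.

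Call a literal true if it receives the edge $x\bar x$. A literal node is satisfied exactly when its other edges all leave it if it is true, and all enter it if it is false. Thus a satisfying assignment gives an orientation that satisfies every node. Conversely, each violated constraint has an unsatisfied node among its demand-$1$ node and its three literals. If the formula is unsatisfiable, every orientation therefore leaves $\Omega(\nu)$ nodes unsatisfied.

**Step 2: routing.** Let the graph have $n_0=\nu^{1+o(1)}$ nodes. Put $r=\lceil\sqrt{\log_2n_0}\rceil$ and $Q=2^r$, so that $n_0\le Q^r\le n_02^{2r}$. Place the nodes at distinct points $z(v)$ of the grid $[Q]^r$.

Every permutation of $[Q]^r$ is a product of $2r-1$ permutations that each change a single coordinate [3]. To see this, consider the lines parallel to the first axis, and join the source line of each point to its destination line. This $Q$-regular bipartite multigraph splits into $Q$ perfect matchings. Move the points of matching $j$ to layer $j$, recurse within the layers, and finish along the first axis.

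Split the edges of our graph greedily into at most $2\Delta$ matchings. Extend each to a permutation and route it in this way, walking along the lines and deleting loops. In one stage, at most $Q$ walks visit a given point. So each edge $e$ receives a simple grid path $P_e$ with at most $2rQ$ points, and each point lies on at most $4\Delta rQ$ paths. Greedily assign positive integer colors $\chi(e)\le2^{O(r)}$ so that intersecting paths have different colors.

**Step 3: labels.** A *site* is a pair $(e,z)$ with $z\in P_e$. It is determined by $z$ and $\chi(e)$. A *junction* is one of the following sets of sites:

- for a node $v$, the set $\{(e,z(v)):e\ni v\}$, with demand $t_v$;
- for consecutive points $z,z'$ of $P_e$, the *link* $\{(e,z),(e,z')\}$, with demand $c_e$.

Each site lies in exactly two junctions. Give it the label
$$\lambda(e,z)=\big(1,\;\chi(e),\dots,\chi(e)^\Delta,\;z,\;\|z\|_2^2\big).$$

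We claim that a multiset of sites with the same label sum as a junction $J$ equals $J$. The first coordinate fixes its size, which is at most $\Delta$. By Newton's identities, the next $\Delta$ coordinates fix its multiset of colors. Let $z_i$ be its grid points.

For a node junction, the remaining coordinates give $\sum_i\|z_i-z(v)\|_2^2=0$. For a link with midpoint $\bar z$, they give $\|z_1-\bar z\|_2^2+\|z_2-\bar z\|_2^2=1/2$. Every grid point is at squared distance at least $1/4$ from $\bar z$, with equality only at $z$ and $z'$. Since $z_1+z_2=z+z'$, both points occur. The claim follows.

Create two vectors for each site, a plain one $(\lambda,0)$ and a *valued* one $(\lambda,c_e)$. The target of a junction is its label sum followed by its demand. The totals agree, because $P_e$ has one more site than links and $\sum_vt_v=\sum_ec_e$. Apply Lemma D.1 with $M=\Delta+1$.

There are $K=O(n_0rQ)=\nu^{1+o(1)}$ junctions. The $r$ grid coordinates are bounded by $\Delta Q$, and the $O(1)$ others by $2^{O(r)}$. Hence $U\le Q^r2^{O(r)}=\nu^{1+o(1)}$.

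**Step 4: correctness.** Take an orientation that satisfies all nodes. Send each site's valued vector to its junction on the side of the head of the edge, and its plain vector to its other junction. This meets every target.

Conversely, take a cascade with $g$ unbalanced pages. Each balanced page has exactly one anchor, so exactly $g$ anchors lie on unbalanced pages. Call an edge *damaged* if one of its sites belongs to a junction with such an anchor. At most $\Delta g$ edges are damaged.

By the claim, a balanced page holds exactly one vector from each site of its junction. For an undamaged edge $e$, each of its $|P_e|-1$ links takes exactly one of its $|P_e|$ valued vectors. So exactly one endpoint receives a valued vector of $e$, and we orient $e$ toward it. Orient the damaged edges arbitrarily. Every node not incident to a damaged edge is now satisfied, so at most $2\Delta g$ nodes are unsatisfied. By Step 1, $g=\Omega(\nu)$ if the formula is unsatisfiable. □

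### D.4 Proof of Theorem 5.1

By Lemma D.2, a $(1-\epsilon)$-approximation with $\epsilon<\gamma$ decides the formula in either reduction.

(i) Fix a small constant $\eta>0$. For large $\nu$, let $\ell$ be the least integer with $H:=H(\ell,B(\ell))\ge\nu/\eta^2$. Increasing $\ell$ by one multiplies $H$ by at most $4e$, so $H\le4e\nu/\eta^2$. The bounds
$$\ell^2/\log(1+\ell)\le H\le\ell^2+\ell e^{B(\ell)}$$
give $\ell=o(\nu)$ and $\log\nu=o(\ell)$. We may therefore use Proposition D.3 with $m=\lceil\eta\ell\rceil$.

Write $B=B(\ell)$ and take a rational $\sigma\in[e^{-B},2e^{-B}]$. The weights lie in $[e^{-B},e^B]$. With $g=1$, (4) gives
$$\log(1/\gamma)=O\Big(\frac\nu m\log(1+me^{-B})+m+B\Big)=O(\eta\ell).$$
The implied constant is absolute, so $\gamma>e^{-\ell}$ for small $\eta$. If $c$ is small enough in terms of $\eta$ and $c_0$, running time $e^{cH}L^{O(1)}$ contradicts ETH.

(ii) Use Proposition D.4 with $\sigma=1/K$. The weights lie in $[1/K,2/K]$, and $(1+\bar W)^{K+2}=O(1)$. Hence
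$$\gamma=\Omega\big(\nu/(KU)^2\big)\ge\nu^{-3-o(1)}.\tag{5}$$
Let $\xi'=\min\{\xi,1/3\}$. We may assume $\delta<\xi'$. Take $\epsilon=\Theta(\nu^{-(1+\delta)/\xi'})$. For large $\nu$ we have $\epsilon<\gamma$ and $\epsilon^\xi\le1/K$, while $\epsilon^{-\xi'+\delta}=o(\nu)$. This contradicts ETH. □

### D.5 Proof of Theorem 5.2

Take an instance from Lemma D.2 with $|\log w_i|<B$ for all $i$. Set $d=1$ and $\theta^*=B$. In every round use the same rational features $x_i\in[-1,1]$, chosen so that $|Bx_i-\log w_i|\le\gamma/4$. By the gradient bound in Appendix C, this changes each reward by at most $\gamma/4$.

Simulate the learner for $T$ rounds, sampling the clicks with total variation error at most $1/20$ overall. Accept if some offered cascade has $f(S_t,w)>\bar f-\gamma$. Here $L=\nu^{O(1)}$, and the simulation adds time $T(\nu\log T)^{O(1)}$.

An unsatisfiable formula is never accepted. For a satisfiable one, rejection means that every round has regret at least $\gamma/2$. If $\mathcal R(T)\le\gamma T/8$, Markov's inequality shows that we accept with probability at least $3/4-1/20>2/3$. So whenever the simulation takes time $O(2^{c_0\nu})$, randomized ETH implies that
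$$\mathcal R(T)>\gamma T/8\quad\text{on some instance, for infinitely many }\nu.\tag{6}$$

(a) Use Proposition D.3 with $m=\lceil\sqrt{\nu\log\nu}\rceil$, and take $\sigma=B=1$. Then $N=O(\nu)$ and $\log(1/\gamma)=O(\sqrt{\nu\log\nu})$. If the learner runs in time $(TL)^a$ with $a\ge1$, take $T=2^{\lfloor c_0\nu/(2a)\rfloor}$. Then $\nu=\Theta(\log T)$, and (6) is the claimed bound.

(b) Use the same instances with $T=2^{\lceil C'\sqrt{\nu\log\nu}\rceil}$. For a large constant $C'$, the assumed regret bound is below $\gamma T/8$. Since $(\log T)^2/\log\log T=O(\nu)$, the simulation takes time $2^{o(\nu)}$. This contradicts (6).

(c) Use Proposition D.4 with $\sigma=1/K$ and $B=\lceil\log K\rceil+1$, and choose $T$ as in (a). The claim follows from (5) and (6). □

## E Limitations

The lower bounds are conditional and worst-case. They need $K$ to grow with $T$, although only polylogarithmically, and they do not apply to randomly drawn features. We have not optimized the constants in `Balance` or run experiments. We also do not claim that the statistical term in Theorem 4.3 is optimal in $B$, $K$ or $M$. Finally, the scheme uses the fact that page order does not affect the reward, which fails with item-specific revenues or impatient users.
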